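\documentclass[leqno,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[hmarginratio=1:1,hscale=0.72]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{problem}[thm]{Problem}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Haus}{\mathcal{H}}
\newcommand{\vph}{\varphi}
\newcommand{\vep}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[A short proof of regularity]{Average-distance problem with curvature penalization: a short proof of $C^{1,1}$ regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Lu and Slep\v{c}ev that minimizers of the average-distance functional, penalized by length and integrated squared curvature, are $C^{1,1}$ regular. We vary the speed of the curve while keeping its unit tangent fixed, and read a pointwise curvature bound off the first variation. The proof applies to every finite, compactly supported measure and every exponent $p\ge1$. For probability measures it improves the original Lipschitz constant. For general measures our constant involves the total mass, and we show that the original constant, which does not, can fail when the mass is large.
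\end{abstract}

\maketitle

\section{Introduction}

The study of average-distance functionals goes back to Buttazzo, Oudet and Stepanov \cite{BOS}, and the version with a length penalty to Buttazzo, Mainini and Stepanov \cite{BMS}. One looks for a short connected set lying close to a given measure. When the measure represents data and the set is a parameterized curve, as in Lu and Slep\v{c}ev \cite{LS16}, the problem is a relative of the principal curves of Hastie and Stuetzle \cite{HS}.

A length penalty does not rule out corners, as Slep\v{c}ev showed in \cite{S}. For this reason Lu and Slep\v{c}ev \cite{LS} added a penalty on the curvature. Let $\C$ be the class of Lipschitz curves $\vph:[0,L(\vph)]\to\R^d$ with $|\vph'|=1$ a.e., one-point curves included, and let $\Gamma_\vph$ be the image of $\vph$.

\begin{problem}\label{prob}
Given $d\ge2$, a nonzero finite measure $\mu\ge0$ with compact support in $\R^d$, and parameters $\la,\vep>0$, $p\ge1$, minimize over $\C$ the functional
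\[
\E(\vph):=\int_{\R^d}\dist(x,\Gamma_\vph)^p\dd\mu+\la L(\vph)+\vep\int_0^{L(\vph)}|\vph''|^2\dd t,
\]
where $\E(\vph):=+\infty$ if $\vph\notin H^2$.
\end{problem}

Throughout we write $m:=\mu(\R^d)$ and $R:=\diam\supp(\mu)$, and we agree that $0^0=1$. The main theorem of \cite{LS} (Theorem 1.4 there) asserts that every minimizer $\vph$ is $C^{1,1}$ regular, and that the Lipschitz constant of $\vph'$ is at most
\begin{equation}\label{Y}
Y:=\sqrt{\frac{2(2\Theta+\la)}{\vep}},\qquad \Theta:=p(2R)^{p-1}.
\end{equation}
The theorem is worded for finite measures, but its proof tacitly takes $m\le 1$; see for instance \cite[(2.2)]{LS}. We keep track of the mass and prove the following.

\begin{thm}\label{main}
Given $d,\mu,\la,\vep,p$ as in Problem \ref{prob}, every minimizer $\vph$ of $\E$ is $C^{1,1}$ regular, and the Lipschitz constant of $\vph'$ is at most
\begin{equation}\label{K}
K:=\sqrt{\frac{\la+p\,mR^{p-1}}{\vep}}.
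\end{equation}
Moreover $K\le Y/\sqrt2$ if $m\le1$, and $K\le Y$ if $m\le2^{p+1}$.
\end{thm}

Thus we obtain the regularity assertion of \cite{LS} for all finite measures, and the estimate \eqref{Y} on a range of masses which includes probability measures. Some restriction on the mass is unavoidable: Proposition \ref{mass} shows that, without one, the estimate \eqref{Y} is false.

Let us compare with earlier work. The proof in \cite{LS} starts from a $C^{1,1/2}$ estimate and then bounds the difference quotients of $\vph'$ at each point. It dilates a short arc by a factor of two, translates the remainder of the curve, and compares the two curves on three regions of $\R^d$, determined by the position of the nearest point. Du, Lu and Wang \cite{DLW} adapted this construction to boundaries of convex planar sets. For confined elasticae, Dayrens, Masnou and Novaga \cite{DMN} take another route: they show that the full first variation of the bending energy is a measure, and then bootstrap.

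From \cite{LS} we keep the idea that enlarging a strongly curved part of the curve lowers the energy. We implement it by the linear variation
\[
\vph'\longmapsto(1+hg)\vph',\qquad h\ge0,
\]
where $g\ge0$ is an arbitrary smooth weight. Each of the three terms of $\E$ is then computed or bounded in one line, and the derivative at $h=0$ is the desired estimate, tested against $g$. There is no arc to select, no gluing, no decomposition of $\R^d$ and no bootstrap. The device is modeled on the changes of time variable behind the Erdmann--du Bois-Reymond condition, a classical source of Lipschitz bounds for autonomous problems; see Clarke and Vinter \cite{CV} and Ambrosio, Ascenzi and Buttazzo \cite{AAB}. The quantity it isolates, $\vep|\vph''|^2-\la$, is familiar as the tangential part of the conserved force along an elastica; see Langer and Singer \cite{LaSi}. We use no result from any of these papers.

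Section \ref{prel} contains two elementary lemmas. In Section \ref{reg} we prove Theorem \ref{main} and then, independently, give the example concerning the mass.

\section{Preliminaries}\label{prel}

The first lemma comes from comparison with a point.

\begin{lem}\label{moment}
Any minimizer $\vph$ of $\E$ belongs to $H^2$, and $\rho:=\dist(\cdot,\Gamma_\vph)$ satisfies
$\int_{\R^d}\rho^{p-1}\dd\mu\le mR^{p-1}$.
\end{lem}

\begin{proof}
A one-point curve in $\supp(\mu)$ has energy at most $mR^p$. Hence $\vph\in H^2$ and $\int\rho^p\dd\mu\le mR^p$. H\"older's inequality gives $\int\rho^{p-1}\dd\mu\le m^{1/p}(mR^p)^{(p-1)/p}=mR^{p-1}$.
\end{proof}

The second describes the effect of changing the speed while keeping the tangent.

\begin{lem}\label{speed}
Given $\vph\in\C\cap H^2$ of length $L>0$ and a smooth function $w:[0,L]\to[1,\infty)$, there is a curve $\psi\in\C\cap H^2$ with
\[
L(\psi)=\int_0^L w\dd t,\qquad
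\int_0^{L(\psi)}|\psi''|^2\dd s=\int_0^L\frac{|\vph''|^2}{w}\dd t,\qquad
\dist(\cdot,\Gamma_\psi)\le\dist(\cdot,\Gamma_\vph)+\int_0^L(w-1)\dd t.
\]
\end{lem}

\begin{proof}
The map $s(t):=\int_0^t w$ is a smooth diffeomorphism of $[0,L]$ onto $[0,s(L)]$. Define $\psi$ on the latter interval by
\[
\psi(s(t)):=\vph(0)+\int_0^t w\vph'.
\]
Then $\psi'(s(t))=\vph'(t)$, so $\psi\in\C\cap H^2$ and $\psi''(s(t))=\vph''(t)/w(t)$ a.e. Since $\mathrm{d}s=w\dd t$, the two identities follow. The inequality holds because, for every $t$,
\[
|\psi(s(t))-\vph(t)|=\Big|\int_0^t(w-1)\vph'\Big|\le\int_0^L(w-1).\qedhere
\]
\end{proof}

\section{Regularity}\label{reg}

\subsection{Lipschitz regularity of derivatives}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\vph$ be a minimizer and $\rho:=\dist(\cdot,\Gamma_\vph)$. We may assume $L:=L(\vph)>0$. Fix a smooth $g\ge0$ on $[0,L]$. For $h\ge0$, compare $\vph$ with the curve given by Lemma \ref{speed} for $w=1+hg$. This yields
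\[
\E(\vph)\le f(h):=\int_{\R^d}\Big(\rho+h\int_0^L g\dd t\Big)^p\dd\mu
+\int_0^L\Big(\la(1+hg)+\frac{\vep|\vph''|^2}{1+hg}\Big)\dd t,
\]
with equality at $h=0$. We may differentiate under both integrals, since $\rho$ is bounded on $\supp(\mu)$ and $|\vph''|^2$ is integrable. Therefore
\[
0\le f'(0^+)=\int_0^L g\,\Big(p\int_{\R^d}\rho^{p-1}\dd\mu+\la-\vep|\vph''|^2\Big)\dd t.
\]
As $g\ge0$ is arbitrary, the bracket is nonnegative a.e. By Lemma \ref{moment},
\[
\vep|\vph''|^2\le\la+p\int_{\R^d}\rho^{p-1}\dd\mu\le\la+p\,mR^{p-1}=\vep K^2\qquad\text{a.e. on }[0,L].
\]
Since $\vph'$ is absolutely continuous, it is $K$-Lipschitz. The comparisons with $Y$ follow from $\vep Y^2=2\la+2^{p+1}pR^{p-1}$.
\end{proof}

\subsection{Dependence on the total mass}

Multiplying $\mu$, $\la$ and $\vep$ by a common positive factor changes neither the minimizers nor $K$, but it does change $Y$. We now show that the bound $Y$ can actually fail. For this we need minimizers to exist. That is \cite[Theorem 2.4]{LS}; we include the standard argument for completeness.

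\begin{lem}\label{exist}
Problem \ref{prob} admits a minimizer.
\end{lem}

\begin{proof}
Let $\{\vph_n\}$ be a minimizing sequence of bounded energy. The lengths are bounded by some $\ell>0$, and all the curves meet a fixed ball, because $\mu\ne0$. Prolong each $\vph_n$ to a unit speed curve on $[0,\ell]$ by a tangent segment (any segment, if $\vph_n$ is a point). This does not change $\int|\vph_n''|^2$, so the prolonged curves are bounded in $H^2$. Along a subsequence they converge weakly in $H^2$ and strongly in $C^1$ to a unit speed curve $\gamma$, and $L(\vph_n)\to a$. Put $\vph:=\gamma|_{[0,a]}$. Then $\Gamma_{\vph_n}\to\Gamma_\vph$ in the Hausdorff distance, and $\int_0^a|\vph''|^2\le\liminf_n\int|\vph_n''|^2$. Hence $\E(\vph)\le\liminf_n\E(\vph_n)$.
\end{proof}

\begin{prop}\label{mass}
Given $d\ge2$, $\la,\vep>0$ and $p\ge1$, there are a finite, compactly supported measure $\mu$ and a minimizer $\vph$ of $\E$ such that $\vph'$ is not $Y$-Lipschitz, with $Y$ as in \eqref{Y}.
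\end{prop}

\begin{proof}
Let $S\subset\R^d$ be a circle of radius $r$ centered at the origin, and let $\mu_n:=n\,\Haus^1|_S$. The constant $Y$ associated with $\mu_n$ does not depend on $n$ and stays bounded as $r\to0$. So we can fix $r$ with $rY<1$.

Let $\vph_n$ be a minimizer for $\mu_n$, and suppose that every $\vph_n'$ is $Y$-Lipschitz. The curve running once around $S$ has energy $C:=2\pi(\la r+\vep/r)$. Hence
\[
L(\vph_n)\le\ell:=\frac C\la,\qquad \int_S\dist(x,\Gamma_{\vph_n})^p\dd\Haus^1\le\frac Cn .
\]
Prolonging $\vph_n$ to $[0,\ell]$ as in Lemma \ref{exist} preserves these bounds and the Lipschitz bound. The prolonged curves stay in a fixed ball. By the Arzel\`a--Ascoli theorem, a subsequence converges in $C^1$ to a unit speed curve $\gamma$ such that $\gamma'$ is $Y$-Lipschitz and $\int_S\dist(x,\Gamma_\gamma)^p\dd\Haus^1=0$. Thus $S\subset\Gamma_\gamma$ and, $\gamma$ being $1$-Lipschitz, the set $Z:=\gamma^{-1}(S)$ has positive measure.

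The derivative of a Lipschitz function vanishes a.e.\ on its zero set. Applying this to $|\gamma|^2-r^2$ and then to $\langle\gamma,\gamma'\rangle$, we get $1+\langle\gamma,\gamma''\rangle=0$ a.e.\ on $Z$. At such points $1\le r|\gamma''|\le rY$, which contradicts the choice of $r$.
\end{proof}

\end{document}
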